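# The Price of Lipschitz Stability: Metric Regression and the Traveling Salesman

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz stability yields generalization bounds for unbounded losses, provided that the stability constant is small. We ask what a small constant costs in the standard example of this theory, regression with the absolute loss over the Lipschitz functions on a metric space. With a suitable tie-breaking rule, exact empirical risk minimization has stability constant 1, and this cannot be improved. For $n$ labels in $[0,1]$ and stability $\beta\le 1/4$, the best worst-case optimization error is of order $\tau(m)/m$, where $m=\lceil\beta n\rceil$ and $\tau(m)$ is one plus the worst-case length of a traveling salesman path through $m$ points. This holds on every metric space with universal constants, and it determines the minimax excess risk of stable algorithms. Covering numbers do not determine the answer. One explicit algorithm attains it, is optimal for each individual design in a doubling space, and extends to unbounded data with subweibull diameter. The main tool is a path inequality for submodular functionals of Lipschitz functions.

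## 1. Introduction

An algorithm whose output depends little on each training point generalizes well (Bousquet & Elisseeff, 2002). For bounded losses, the quantitative form of this principle is now well understood (Bousquet et al., 2020; Nguyen-Cung & Nguyen, 2026). For unbounded losses, Kontorovich (2014) introduced total Lipschitz stability, which measures a change of the data by the distance that the points move. Generalization bounds of this type are known under subgaussian (Kontorovich, 2014), subexponential (Maurer & Pontil, 2021), subweibull (Li et al., 2024) and finite-moment (Lei et al., 2026) assumptions.

Much less is known about which stability constants an accurate algorithm can have. The example treated by Li et al. (2024, Section 2.5) is empirical risk minimization over Lipschitz functions with the absolute loss (Gottlieb et al., 2017). Following Kontorovich (2014), they take its stability constant to be of order $1/n$. We will see that the correct constant is 1. This leads to our question: *how much accuracy must metric regression give up to reach a prescribed stability $\beta$, and which feature of the metric space sets this price?*

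The closest work studies other trade-offs. Chakraborty et al. (2026) determine the cost of replace-one stability, with no metric on the data, in mean estimation and pointwise nonparametric regression. Gottschling et al. (2026) trade accuracy against the Lipschitz constant of the predictor. Hong et al. (2026) give a regression formula on metric spaces and bound its sensitivity to its parameters. Kumabe & Yoshida (2023) study Lipschitz continuous approximation algorithms for graph problems. To our knowledge, the question above has not been considered, even on an interval.

Our contributions are as follows. First, we prove a path inequality, which glues the solutions of many perturbed minimization problems into one nearly optimal Lipschitz function. Second, we use it to analyze an algorithm that has any prescribed stability $\beta\ge 1/n$ and is an exact minimizer at $\beta=1$. Third, we prove matching lower bounds, in the worst case on every metric space and design by design on doubling spaces.

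Section 2.1 fixes notation, and Section 2.2 states the path inequality. The algorithm is given in Section 2.3 and its optimality in Section 2.4. Sections 2.5 and 2.6 apply these results to excess risk and to optimal transport. Proofs are in the Appendix.

## 2. Main Results

### 2.1. Preliminaries

Let $(\mathcal X,d)$ be a nonempty metric space, assumed separable in probabilistic statements. We equip $\mathcal Z=\mathcal X\times\mathbb R$ with
$$\bar d((x,y),(x',y'))=d(x,x')+|y-y'|.$$
Let $\mathcal F$ be the class of 1-Lipschitz functions on $\mathcal X$, and let $\mathcal F_0$ be its $[0,1]$-valued members. The case of $\lambda$-Lipschitz functions follows on replacing $d$ by $\lambda d$.

The loss is $\ell(f,(x,y))=|f(x)-y|$. For a sample $S=(z_1,\dots,z_n)$ with $z_i=(x_i,y_i)$, and a law $\mu$ on $\mathcal Z$, put
$$L_S(f)=\sum_{i=1}^n\ell(f,z_i),\qquad R_n(f)=\frac{L_S(f)}n,\qquad R(f)=\mathbb E_{Z\sim\mu}\,\ell(f,Z).$$
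An algorithm is a permutation-invariant map $S\mapsto\mathcal A_S\in\mathcal F$. Its optimization error is
$$\varepsilon(\mathcal A,S)=R_n(\mathcal A_S)-\min_{f\in\mathcal F}R_n(f).$$

**Definition 2.1.** An algorithm is *$\beta$-stable* if, for all samples $S,S'$ of size $n$,
$$\|\mathcal A_S-\mathcal A_{S'}\|_\infty\le\beta\sum_{i=1}^n\bar d(z_i,z_i').$$

Equivalently, for all $S,S',z,z'$,
$$|\ell(\mathcal A_S,z)-\ell(\mathcal A_{S'},z')|\le\beta\sum_{i=1}^n\bar d(z_i,z_i')+\bar d(z,z').$$
This is total Lipschitz stability with a separate constant for the training points. The separation is necessary, because the loss always has slope 1 in the test label.

A *path* is a finite nonempty sequence $v=(v_1,\dots,v_q)$ in $\mathcal X$. Its length is $|v|=\sum_{j=2}^q d(v_{j-1},v_j)$, and $d(x,v)=\min_j d(x,v_j)$. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. The symbols $\vee$ and $\wedge$ denote pointwise maximum and minimum.

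### 2.2. A Path Inequality

A functional $\Phi:\mathcal F\to\mathbb R$ is *translation submodular* (Murota, 2003) if, for all $f,g\in\mathcal F$ and $c\ge0$,
$$\Phi((f-c)\vee g)+\Phi(f\wedge(g+c))\le\Phi(f)+\Phi(g).\tag{1}$$
At each point, the two functions on the left have the same sum as $f$ and $g$ and lie between them. Hence (1) holds for every sum or integral of convex functions of single values $f(x)$, and in particular for $L_S$.

**Theorem 2.2.** *Let $\Phi$ be convex and translation submodular, and let $t>0$. Suppose that $\Phi$ and all the functionals $f\mapsto\Phi(f)\pm tf(x)$ attain their minima on $\mathcal F$. Put $E=\Phi-\min\Phi$ and*
$$u(x)=\max_{f\in\mathcal F}\Big\{f(x)-\frac{E(f)}t\Big\},\qquad l(x)=\min_{f\in\mathcal F}\Big\{f(x)+\frac{E(f)}t\Big\}.$$
*Then $u,l\in\mathcal F$, and for every path $v=(v_1,\dots,v_q)$ there is $h\in\mathcal F$ such that*
$$E(h)\le t|v|+\frac t2\big(u(v_q)-l(v_q)\big)$$
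*and*
$$\Big|\frac{u(x)+l(x)}2-h(x)\Big|\le d(x,v)\quad\text{for all }x\in\mathcal X.$$

*Remark 2.3.* Each value $u(x)$ comes from a different optimization problem, so it is not evident that these values together form a good predictor. The theorem says that the solutions can be merged one at a time along a path, at a cost of $t$ per unit of length. No dimension or covering number enters.

### 2.3. Stable Regression with Unbounded Losses

For $0<t\le n$, define
$$\mathcal A^t_S(x)=\frac1{2t}\Big[\min_{f\in\mathcal F}\{L_S(f)+tf(x)\}-\min_{f\in\mathcal F}\{L_S(f)-tf(x)\}\Big].\tag{2}$$
A prediction requires two linear programs in the values of $f$ at $x_1,\dots,x_n,x$. Differences of two optimal values are also used as predictions in online learning (Cesa-Bianchi & Shamir, 2011). Here the weight $t$ controls stability.

**Theorem 2.4.** *The map $\mathcal A^t$ is a $(1/t)$-stable algorithm. For every sample $S$, every path $v=(v_1,\dots,v_q)$ and every $y\in\mathbb R$,*
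$$n\,\varepsilon(\mathcal A^t,S)\le t|v|+\sum_{i=1}^n d(x_i,v)+\frac{2t}n\sum_{i=1}^n\bar d\big(z_i,(v_q,y)\big).$$

Neither the space nor the labels need be bounded. At $t=1$ the error vanishes.

**Theorem 2.5.** *The minimizers of $L_S$ in $\mathcal F$ include a largest one $f^+$ and a smallest one $f^-$, and $\mathcal A^1_S=(f^++f^-)/2$. Thus $\mathcal A^1$ is a 1-stable exact empirical risk minimizer. If $\mathcal X$ has at least two points, no exact minimizer is $\beta$-stable with $\beta<1$.*

*Remark 2.6.* In particular, metric regression is 1-totally Lipschitz stable under this tie-breaking rule. The constant of order $1/n$ used by Li et al. (2024, Section 2.5) is not valid, even for the training points alone. Excluding isolated points does not help: if $n$ is odd and all $x_i$ coincide, the prediction there is the median label, which moves one-for-one with the middle observation.

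When the labels can be interpolated, $\mathcal A^1$ is the midpoint extension used by von Luxburg & Bousquet (2004). The integrality behind Theorem 2.5 has a classical counterpart for the assignment problem (Leonard, 1983).

### 2.4. Optimality of the Trade-off

In this section labels lie in $[0,1]$, and algorithms need only be defined and stable on such samples. The relevant metric is then $\rho=\min(d,1)$. For a finite set $V\subset\mathcal X$, let $P(V)$ be the $\rho$-length of a shortest path visiting all its points. Define
$$\tau(m)=1+\sup_{1\le|V|\le m}P(V).$$

**Theorem 2.7.** *For every metric space, every $n\ge1$ and every $0<\beta\le1/4$,*
$$\inf_{\mathcal A\ \beta\text{-stable}}\ \sup_S\ \varepsilon(\mathcal A,S)\asymp\frac{\tau(m)}m,\qquad m=\lceil\beta n\rceil.$$
*The upper bound holds for all $\beta>0$, with constant 7 and with outputs in $\mathcal F_0$.*

*Remark 2.8.* Covering numbers cannot replace $\tau$. Consider $[0,1]$ and the Cantor space $\{0,1\}^{\mathbb N}$, in which sequences with longest common prefix of length $j$ are at distance $2^{-j}$. Both have covering numbers of order $1/r$ at scale $r\le1$. On the interval, $\tau(m)\le2$. In the Cantor space, $2^j$ points with distinct prefixes of length $j$ have a minimum spanning tree of length $j$. Together with (5) below, this gives $\tau(m)\asymp\log(2m)$.

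The sample-dependent bound of Theorem 2.4 is also sharp. For a design $\mathbf x=(x_1,\dots,x_n)$, put
$$B_t(\mathbf x)=\inf_v\Big\{t|v|+\sum_{i=1}^n d(x_i,v)\Big\}.$$
This is a path version of the rent-or-buy cost in network design (Gupta et al., 2003). Recall that a space has doubling constant $K$ if every ball is covered by $K$ balls of half the radius.

**Theorem 2.9.** *Suppose that $\mathcal X$ has diameter at most 1 and doubling constant $K$. For every design $\mathbf x$ and every $256\le t\le n$,*
$$K^{-4}\big(B_t(\mathbf x)+t\big)\lesssim\inf_{\mathcal A\ (1/t)\text{-stable}}\ \sup_{y_1,\dots,y_n\in[0,1]}n\,\varepsilon(\mathcal A,S)\le B_t(\mathbf x)+3t.$$
*The single algorithm $\mathcal A^t$ satisfies the upper bound for all designs.*

*Remark 2.10.* Some dependence on $K$ is necessary. Let $\mathbf x$ list all $n=2^D$ points of $\{0,1\}^D$ with the normalized Hamming metric, and take $t=n/D$.

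A path of length at least $D$ costs at least $n$. A shorter path stays within $1/8$ of at most $8D+1$ points, and a ball of radius $1/4$ holds at most $ne^{-D/8}$ points. So $B_t(\mathbf x)\ge n/16$ for large $D$.

On the other hand, every $f\in\mathcal F$ has variance at most $1/(4D)$ on the cube, by the Efron–Stein inequality. Restricting to constants therefore costs at most $n/(2\sqrt D)$. Running $\mathcal A^t$ on the labels alone costs at most $t$ more.

### 2.5. Application to Excess Risk

Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs, and define the worst-case Rademacher complexity
$$\mathcal R_n=\sup_{x_1,\dots,x_n}\mathbb E\sup_{f\in\mathcal F_0}\frac1n\sum_{i=1}^n\epsilon_if(x_i).$$

**Theorem 2.11.** *For every $n\ge1$ and $\beta>0$, with $m=\lceil\beta n\rceil$ and $\mu$ ranging over laws on $\mathcal X\times[0,1]$,*
$$\inf_{\mathcal A\ \beta\text{-stable}}\ \sup_\mu\Big\{\mathbb E_{S\sim\mu^n}R(\mathcal A_S)-\inf_{f\in\mathcal F}R(f)\Big\}\asymp\mathcal R_n+\frac{\tau(m)}m.$$

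*Remark 2.12.* The first term is the rate without a stability constraint, and the second is the price of the constraint. Classical estimates for shortest paths (Few, 1955) and empirical measures (Dudley, 1969; Ajtai et al., 1984; Talagrand, 1992) give the following orders, with constants depending on $D$.

| Space | $\mathcal R_n$ | $\tau(m)/m$ | Least $\beta$ that preserves the rate |
|---|---|---|---|
| $[0,1]$ | $n^{-1/2}$ | $1/m$ | $n^{-1/2}$ |
| Cantor space | $n^{-1/2}$ | $\log(2m)/m$ | $n^{-1/2}\log n$ |
| $[0,1]^2$ | $\sqrt{(\log n)/n}$ | $m^{-1/2}$ | $1/\log n$ |
| $[0,1]^D$, $D\ge3$ | $n^{-1/D}$ | $m^{-1/D}$ | $1$ |

On every space, stability $\beta=O(1/n)$ keeps the worst-case excess risk bounded away from zero.

We next allow unbounded features and labels. For independent $Z,Z'\sim\mu$, the subweibull diameter of Li et al. (2024) is
$$\Delta_\alpha=\inf\big\{\sigma>0:\mathbb E\exp\big((\bar d(Z,Z')/\sigma)^\alpha\big)\le2\big\}.$$
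Let $T_m$ be the expected $d$-length of a shortest closed tour through $m$ independent features. Let $U_n=\mathbb E\sup_{f\in\mathcal F}|R(f)-R_n(f)|$ be the usual uniform deviation.

**Theorem 2.13.** *Let $0<\alpha\le1$ and $\Delta_\alpha<\infty$. For an integer $1\le m\le n$ and $0<\delta<e^{-2}$, the $(m/n)$-stable algorithm $\mathcal A=\mathcal A^{n/m}$ satisfies, with probability at least $1-\delta$,*
$$R(\mathcal A_S)-\inf_{\mathcal F}R\le2U_n+\frac{2\big(T_{m+1}+\mathbb E\bar d(Z,Z')\big)}m+C_\alpha\Delta_\alpha\Big(\sqrt{\frac{\log(1/\delta)}n}+\frac{\log^{1/\alpha}(1/\delta)}n\Big),$$
*where $C_\alpha$ depends only on $\alpha$.*

Lighter tails are covered by the case $\alpha=1$.

### 2.6. Application to Kantorovich Potentials

The Wasserstein distance is $W_1(\mu,\nu)=\sup_{f\in\mathcal F}\int f\,d(\mu-\nu)$, and a maximizer is called a Kantorovich potential. Stability estimates for potentials typically use regularity of a marginal or a regularized problem (Mérigot et al., 2020; González-Sanz & Nutz, 2026). Theorem 2.2 gives the optimal trade-off for the distance cost and arbitrary measures.

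**Theorem 2.14.** *Let $\mathcal X$ be compact with diameter 1, and let $m\ge2$ be an integer. There is a map $(\mu,\nu)\mapsto\varphi_{\mu,\nu}\in\mathcal F$ on pairs of probability measures such that*
$$\|\varphi_{\mu,\nu}-\varphi_{\mu',\nu'}\|_\infty\le m\big(W_1(\mu,\mu')+W_1(\nu,\nu')\big)\tag{3}$$
*and*
$$W_1(\mu,\nu)-\int\varphi_{\mu,\nu}\,d(\mu-\nu)\le\frac{3\tau(m)}m.$$
*For every map into $\mathcal F$ satisfying (3), the supremum of this gap is at least $\tau(m)/(128m)$.*

## 3. Conclusions

Exact metric regression is Lipschitz stable with constant 1, and the cost of a small constant is set by traveling salesman paths in the feature space. Our excess risk characterization covers all $\beta$. For the optimization error, we have not determined the order in the window $1/4<\beta<1$. A design-by-design characterization without the doubling assumption also remains open.

## A. Auxiliary Lemmas

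**Lemma A.1** (McShane, 1934). *A real 1-Lipschitz function on a subset of a metric space has a 1-Lipschitz extension to the whole space.*

**Lemma A.2** (Kantorovich–Rubinstein duality and Birkhoff's theorem). *For points $a_1,\dots,a_q,b_1,\dots,b_q$ of a space with metric $\rho$, the maximum of $\sum_e(f(a_e)-f(b_e))$ over 1-Lipschitz $f$ equals the minimum of $\sum_e\rho(a_e,b_{\pi(e)})$ over permutations $\pi$.*

**Lemma A.3** (Li et al., 2024, Theorem 2.2). *Let $0<\alpha\le1$ and $0<\delta<e^{-2}$. If $G:\mathcal Z^n\to\mathbb R$ is 1-Lipschitz in each argument and $S\sim\mu^n$, then with probability at least $1-\delta$,*
$$|G(S)-\mathbb EG(S)|\le C_\alpha\Delta_\alpha\big(\sqrt{n\log(1/\delta)}+\log^{1/\alpha}(1/\delta)\big).$$

**Lemma A.4** (Symmetrization and contraction; Ledoux & Talagrand, 1991). *For labels in $[0,1]$, we have $\mathbb E\sup_{f\in\mathcal F_0}(R(f)-R_n(f))\le2\mathcal R_n$.*

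## B. Proofs of Section 2.2

*Proof of Theorem 2.2.* The functions $u$ and $l$ are finite envelopes of 1-Lipschitz functions, so they belong to $\mathcal F$.

Let $f^*$ minimize $\Phi$. Let $g_j$ attain the maximum defining $u(v_j)$, and put $c_j=E(g_j)/t\ge0$. Then $f^*\le u$, and $g_j-c_j\le u$ with equality at $v_j$. Define members of $\mathcal F$ by
$$h_0=f^*,\qquad h_j=(g_j-c_j)\vee h_{j-1},\qquad w_j=g_j\wedge(h_{j-1}+c_j).$$
We have $h_j\le u$, with equality at $v_1,\dots,v_j$.

Since $h_{j-1}(v_j)\le u(v_j)=g_j(v_j)-c_j$, we have $w_j(v_j)=h_{j-1}(v_j)+c_j$. Testing the definition of $u(v_j)$ with $w_j$ gives
$$E(w_j)\ge t\big(w_j(v_j)-u(v_j)\big)=E(g_j)-t\big(u(v_j)-h_{j-1}(v_j)\big).$$
By (1), $E(h_j)+E(w_j)\le E(g_j)+E(h_{j-1})$. Therefore
$$E(h_j)-E(h_{j-1})\le t\big(u(v_j)-h_{j-1}(v_j)\big).$$
For $j\ge2$, the Lipschitz property gives $h_{j-1}(v_j)\ge u(v_{j-1})-d(v_{j-1},v_j)$. Summing over $j$, the values of $u$ telescope, and
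$$E(h_q)\le t\big(|v|+u(v_q)-f^*(v_1)\big).\tag{4}$$

The functional $f\mapsto\Phi(-f)$ also satisfies (1). Its upper envelope is $-l$, and $-f^*$ is a minimizer. Applying the same construction and changing signs, we get $h'\in\mathcal F$ with $h'\ge l$, with equality on the path, and
$$E(h')\le t\big(|v|-l(v_q)+f^*(v_1)\big).$$

Take $h=(h_q+h')/2$. Convexity, (4) and the last display give the bound on $E(h)$. Both $u-h_q$ and $h'-l$ are nonnegative, 2-Lipschitz and zero on the path, so their values at $x$ lie in $[0,2d(x,v)]$. Half their difference is $(u+l)/2-h$, which proves the second bound. ∎

## C. Proofs of Section 2.3

*Proof of Theorem 2.4.* Fix $(x,y)\in\mathcal Z$ and put $\sigma=\frac1n\sum_i\bar d(z_i,(x,y))$. For $f\in\mathcal F$, the triangle inequality gives
$$L_S(f)\ge n|f(x)-y|-n\sigma.$$
As $t\le n$, the objectives in (2) are bounded below. By Lemma A.1 they are finite linear programs, so their minima are attained, as is that of $L_S$. With $\Phi=L_S$ we have $\mathcal A^t_S=(u+l)/2\in\mathcal F$.

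For every $f\in\mathcal F$, we have $|L_S(f)-L_{S'}(f)|\le\sum_i\bar d(z_i,z_i')$. Each minimum in (2) moves by at most this amount, which proves stability.

The constant function $y$ shows that $\min L_S\le n\sigma$. Hence
$$E(f)\ge n\big(|f(x)-y|-2\sigma\big)_+\ge t\big(|f(x)-y|-2\sigma\big)_+.$$
It follows that $u(x)\le y+2\sigma$ and $l(x)\ge y-2\sigma$. Use this at $x=v_q$ in Theorem 2.2, and note that $L_S(\mathcal A^t_S)\le L_S(h)+\sum_i d(x_i,v)$. ∎

*Proof of Theorem 2.5.* Fix $x$ and $0<t<1$. We claim that any minimizer $g$ of $L_S(f)-tf(x)$ also minimizes $L_S$. By Lemma A.1 we may work on the finite set $\{x_1,\dots,x_n,x\}$.

Suppose otherwise. Let $f^*$ minimize $L_S$, and put $e=f^*-g$. By convexity, the directional derivative
$$L_S'(g;e)=\sum_i\psi_i(e(x_i))$$
is negative, where each $\psi_i(s)$ is one of $s$, $-s$ and $|s|$. For $s>0$, put $e_s^+=\mathbf 1_{\{e>s\}}$ and $e_s^-=-\mathbf 1_{\{e<-s\}}$. Then
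$$L_S'(g;e)=\int_0^\infty\big[L_S'(g;e_s^+)+L_S'(g;e_s^-)\big]\,ds.$$
So one of these directions, say $\tilde e$, has negative derivative. That derivative is an integer, hence at most $-1$.

The direction $\tilde e$ is feasible. Indeed, if $g(a)-g(b)=d(a,b)$, then $e(a)\le e(b)$, and so $\tilde e(a)\le\tilde e(b)$. The derivative of $L_S(f)-tf(x)$ along $\tilde e$ is at most $-1+t<0$. This contradicts the choice of $g$ and proves the claim.

Consequently, for $t<1$,
$$u(x)=f^+(x):=\max\{f(x):f\text{ minimizes }L_S\}.$$
Letting $t\uparrow1$ in $f(x)-E(f)/t\le f^+(x)$ gives the same identity at $t=1$. By (1) with $c=0$, the maximum of finitely many minimizers is a minimizer. One such maximum agrees with $f^+$ at $x_1,\dots,x_n$, so $f^+$ is a minimizer. Symmetrically, $l=f^-$ is the smallest minimizer, and their midpoint is a minimizer by convexity.

For the lower bound, take $a\ne b$, one point $(a,s)$ and $n-1$ points $(b,0)$. For both $s=0$ and $s=d(a,b)$, the sample can be fitted exactly. An exact minimizer must predict $s$ at $a$, which forces $\beta\ge1$. ∎

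## D. Proofs of Section 2.4

**Lemma D.1.** *For every nonempty compact $Y\subset\mathcal X$, there is $V\subset Y$ with $|V|\le m$ such that $\rho(x,V)\le\tau(m)/m$ for all $x\in Y$.*

*Proof.* Choose points of $Y$ successively, each as far as possible from those already chosen. If the first $m$ have covering radius $r>0$, the first $m+1$ are pairwise at least $r$ apart. Every path through them has length at least $mr$. Appending the last point to a shortest path through the first $m$ gives a path of length at most $\tau(m)$. ∎

The next lemma drives the lower bounds. It combines a parity argument for matchings (compare Iwata & Ravi, 2013), the observation of Khan et al. (2020) that a minimum matching is an optimal transport under every orientation, and the hypercube method of Assouad (1983). We write $\xi^e$ for the sign vector $\xi$ with coordinate $e$ flipped.

**Lemma D.2.** *Every finite nonempty $V\subset\mathcal X$ contains disjoint pairs $(a_e,b_e)$, with distances $\rho_e=\rho(a_e,b_e)$, for which $\sum_e\rho_e\ge P(V)/8$ and the following holds. For a sign vector $\xi$, put*
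$$J_\xi(f)=\sum_e\xi_e\big(f(a_e)-f(b_e)\big).$$
*There are $f_\xi\in\mathcal F_0$ such that, for any functions $h_\xi$ satisfying $\|h_\xi-h_{\xi^e}\|_\infty\le\eta_e$ for all $\xi$ and $e$,*
$$\max_\xi J_\xi(f_\xi-h_\xi)\ge\sum_e(\rho_e-\eta_e).$$

*Proof.* Join two points of $V$ when their $\rho$-distance is at most $r$, and let $\kappa(r)$ be the number of components. Kruskal's algorithm and a traversal of the tree show that the minimum spanning tree length satisfies
$$\operatorname{MST}(V)=\int_0^\infty(\kappa(r)-1)\,dr,\qquad \operatorname{MST}(V)\le P(V)\le2\operatorname{MST}(V).\tag{5}$$

Choose $W$ uniformly among the subsets of $V$ of even size. If $\kappa(r)\ge2$, each component meets $W$ in an odd number of points with probability $1/2$. In any perfect matching of $W$, each such component is left by an edge longer than $r$, and one edge serves at most two components. Integrating over $r$, the expected length of a minimum perfect matching of $W$ is at least $\operatorname{MST}(V)/4$. Fix $W$ attaining at least this value, and let $(a_e,b_e)$ be its minimum perfect matching.

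Orient the pairs according to $\xi$. Every bijection between the positive and the negative endpoints is a perfect matching of $W$, so the given pairs form an optimal bijection. Lemma A.2 provides $f_\xi$, 1-Lipschitz for $\rho$, with $J_\xi(f_\xi)=\sum_e\rho_e$. Its oscillation is at most 1, so after adding a constant it lies in $\mathcal F_0$.

Finally, pairing $\xi$ with $\xi^e$ shows that the average of $\xi_e(h_\xi(a_e)-h_\xi(b_e))$ over $\xi$ is at most $\eta_e$. Sum over $e$. ∎

When labels lie in $[0,1]$, clipping predictions to $[0,1]$ preserves stability and does not increase the loss. We may therefore assume that outputs lie in $\mathcal F_0$. For $f,h\in\mathcal F_0$ and $y\in\{0,1\}$,
$$\ell(h,(x,y))-\ell(f,(x,y))=(2y-1)\big(f(x)-h(x)\big).\tag{6}$$

*Proof of Theorem 2.7.* **Upper bound.** If $\beta n<1$, then $m=1$ and the constant predictor $1/2$ suffices.

Otherwise, run $\mathcal A^t$ in $(\mathcal X,\rho)$ with $t=1/\beta$, and clip its output. Since $\rho\le d$, this is a $\beta$-stable algorithm for the original metric. The minimum empirical risk is unchanged, because clipped members of $\mathcal F$ are 1-Lipschitz for $\rho$. Apply Theorem 2.4 with $y=1/2$ and a shortest path through the set that Lemma D.1 gives for the design. As $t/n\le2/m$,
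$$\varepsilon(\mathcal A,S)\le\frac2m(\tau(m)-1)+\frac{\tau(m)}m+\frac6m\le\frac{7\tau(m)}m.$$

**Lower bound.** Let $\mathcal A$ be $\beta$-stable with worst-case error $\varepsilon$, and fix $o\in\mathcal X$. By (6), a *neutral pair* $(o,0),(o,1)$ contributes nothing to differences of losses.

Let $k_0$ be the largest integer that is at most $\min\{n,1/(2\beta)\}$ and has the parity of $n$. Since $1/(2\beta)\ge2$, we have $k_0\ge1$ and $k_0\ge n/(6m)$. For $y\in\{0,1\}$, take $k_0$ copies of $(o,y)$ and fill the sample with neutral pairs. The two predictions at $o$ differ by at most $\beta k_0\le1/2$, so one is at least $1/4$ away from its $y$. Comparing with the constant $y$ gives $n\varepsilon\ge k_0/4$. Hence
$$1/n\le4\varepsilon,\qquad 1/m\le24\varepsilon.\tag{7}$$
This settles $m=1$.

Now let $m\ge2$ and $|V|\le m$. Take the pairs of Lemma D.2, and put $k=\lfloor1/(4\beta)\rfloor\ge n/(8m)$. For each $e$, the sample $S_\xi$ contains $k$ copies of each of
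$$\Big(a_e,\frac{1+\xi_e}2\Big),\qquad\Big(b_e,\frac{1-\xi_e}2\Big).\tag{8}$$
These use at most $mk\le n/2$ places. Fill the rest with neutral pairs and at most one point $(o,0)$.

Flipping $\xi_e$ can be done by exchanging either the locations or the labels in (8). The cheaper choice moves $2k$ points by $\rho_e$ each. So $h_\xi=\mathcal A_{S_\xi}$ satisfies Lemma D.2 with $\eta_e=2\beta k\rho_e\le\rho_e/2$. By (6),
$$n\varepsilon\ge k\max_\xi J_\xi(f_\xi-h_\xi)-1\ge kP(V)/16-1.$$
With (7), this gives $(1+P(V))/m\le664\,\varepsilon$. Take the supremum over $V$. ∎

*Proof of Theorem 2.9.* The upper bound is Theorem 2.4 with $y=1/2$.

For the lower bound, let $\mathcal A$ be $(1/t)$-stable, and let $E^*$ be the supremum of $n\varepsilon(\mathcal A,S)$ over the labels. Put $k=\lfloor t/4\rfloor\ge64$. Let $r(x)$ be the least radius of a closed ball about $x$ that contains at least $k$ design points, counted with multiplicity. The function $r$ is 1-Lipschitz. Put $\Sigma=\sum_i r(x_i)$.

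**Step 1: $\Sigma\le128K^4E^*$.** Process the design points with $r>0$ in decreasing order of $r$. Assign a point to an earlier center $c$ if it lies within $r(c)/16$ of $c$. Otherwise make it a center, assigned to itself. Distinct centers satisfy $d(c,c')>\max\{r(c),r(c')\}/16$.

Call distinct centers neighbors if $d(c,c')<(r(c)+r(c'))/8$. The Lipschitz property of $r$ then gives $7/9\le r(c')/r(c)\le9/7$. So the neighbors of $c$ lie within $2r(c)/7$ of $c$, and they are more than $7r(c)/144$ apart. Four applications of the doubling property show that there are at most $K^4$ of them.

Select each center independently with probability $p=1/(2K^4)$. Label the design by the maximum of the functions $(r(c)/8-d(\cdot,c))_+$ over the selected centers, or by zero if there are none. These labels are fitted exactly by a member of $\mathcal F$.

Changing the selection of one center $c$ changes fewer than $k$ labels, each by at most $r(c)/8$. Predictions therefore change by at most $r(c)/32$. With probability at least $1/2$, no neighbor of $c$ is selected. In that case the label of each $x_i$ assigned to $c$ changes by at least $r(c)/16$, so the errors at $x_i$ in the two configurations sum to at least $r(c)/32$. Thus the expected error at $x_i$ is at least $p\,r(c)/64\ge r(x_i)/(128K^4)$. Sum over $i$.

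**Step 2: clusters.** We use a greedy selection in the manner of Mettu & Plaxton (2003). Process all design points in increasing order of $r$, and accept $x$ if it is more than $4r(x)$ away from every point already accepted. Let $V$ be the accepted set, and put $P=P(V)$. Then $d(x_i,V)\le4r(x_i)$, so
$$B_t(\mathbf x)\le tP+4\Sigma.\tag{9}$$

The closed balls of radius $r(v)$ about $v\in V$ are disjoint. In each, choose a set $C_v$ of $k$ design indices. For $i\in C_v$ we have $r(v)\le2r(x_i)$. Otherwise $x_i$ was processed before $v$, and some point accepted before $v$ lies within $4r(x_i)+r(v)<3r(v)$ of $v$, which is impossible. Hence the quantities $\sigma_v=\sum_{i\in C_v}d(x_i,v)$ satisfy $\sum_v\sigma_v\le2\Sigma$.

Adding detours to a shortest path through $V$ gives a path through the whole design of length at most $P+8\Sigma$. So any set of design indices can be paired, with at most one left over, at total distance at most $P+8\Sigma$. To *neutralize* such a set, give each pair the labels 0 and 1, and give the leftover index the label 0. By (6), its contribution to $L_S(h)-L_S(f)$ is at least $-2P-16\Sigma-1$ for all $f,h\in\mathcal F_0$.

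**Step 3: two families of labels.** Apply Lemma D.2 to $V$. Give $C_{a_e}$ and $C_{b_e}$ the labels in (8), and neutralize the remaining indices independently of $\xi$. Up to a permutation, flipping $\xi_e$ exchanges the locations of the two clusters. The outputs $h_\xi$ therefore satisfy Lemma D.2 with
$$\eta_e=\frac2t\big(k\rho_e+\sigma_{a_e}+\sigma_{b_e}\big),\qquad\text{so that}\qquad k\sum_e\eta_e\le\frac k2\sum_e\rho_e+\Sigma.$$
Since $f_\xi-h_\xi$ is 2-Lipschitz, replacing each cluster point by its center in (6) costs at most $4\Sigma$ in total. Therefore
$$E^*\ge\frac{kP}{16}-5\Sigma-(2P+16\Sigma+1)\ge\frac{kP}{32}-21\Sigma-1.\tag{10}$$

Next, give $k$ fixed indices a common label $y\in\{0,1\}$ and neutralize the rest. The two outputs differ by at most $k/t\le1/4$. For one value of $y$, the loss on those $k$ indices is therefore at least $3k/8$. Comparing with the constant $y$,
$$E^*\ge3k/8-2P-16\Sigma-1.\tag{11}$$

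As $k\ge64$, (10) gives $2P\le E^*+21\Sigma+1$. Then (11) gives $k\lesssim E^*+\Sigma$, and (10) gives $kP\lesssim E^*+\Sigma$. Since $t\le8k$, (9) and Step 1 yield $B_t(\mathbf x)+t\lesssim K^4E^*$. ∎

## E. Proofs of Section 2.5

*Proof of Theorem 2.11.* Theorem 2.7, Lemma A.4 and the inequality $\mathbb E\min_{\mathcal F}R_n\le\inf_{\mathcal F}R$ give the upper bound $2\mathcal R_n+7\tau(m)/m$.

For the lower bound, let $M$ be the worst-case expected excess risk of a $\beta$-stable algorithm with outputs in $\mathcal F_0$.

**The term $\tau(m)/m$.** Let $|V|\le m$. Let $\mu_\xi$ put mass $p=1/(4m)$ on each point in (8), and split the remaining mass evenly over a neutral pair. Put $h_\xi=\mathbb E_{S\sim\mu_\xi^n}\mathcal A_S$. Samples from $\mu_\xi$ and $\mu_{\xi^e}$ can be coupled at expected total distance $2np\rho_e$, so $\|h_\xi-h_{\xi^e}\|_\infty\le\rho_e/2$. By (6) and Lemma D.2,
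$$M\ge p\max_\xi J_\xi(f_\xi-h_\xi)\ge\frac{P(V)}{64m}.$$
Next put mass $1/(2m)$ on $(o,y)$, for $y\in\{0,1\}$, and split the rest evenly over a neutral pair. The two mean predictions at $o$ differ by at most $1/2$, so $M\ge1/(8m)$. Together these give $\tau(m)/m\le72M$.

**The term $\mathcal R_n$.** This is the standard argument with unseen random labels. Fix $x_1,\dots,x_n$, and list each point eight times to obtain $x_1',\dots,x_{8n}'$. Give $x_j'$ the label $(1+\xi_j)/2$, with independent uniform signs $\xi_j$. Let $\mu_\xi$ be uniform on these labeled points. By (6), the excess risk is at least
$$\frac1{8n}\Big[\sup_{f\in\mathcal F_0}\sum_j\xi_jf(x_j')-\sum_j\xi_j\mathcal A_S(x_j')\Big].$$
In the second sum, unsampled indices contribute zero in expectation. The sampled indices number at most $n$ and are independent of $\xi$, so they contribute at most $n\mathcal R_n$. Here we use that adding terms cannot decrease the expected supremum of a Rademacher sum.

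A sum of eight signs has mean absolute value $35/16\ge2$. By Jensen's inequality, the first term in the bracket therefore has expectation at least $2\,\mathbb E\sup_{f\in\mathcal F_0}\sum_i\epsilon_if(x_i)$. Taking the supremum over $x_1,\dots,x_n$ gives $M\ge\mathcal R_n/8$. ∎

*Proof of Theorem 2.13.* Draw an auxiliary sample $Z_1',\dots,Z_m'$ from $\mu$. Cut a shortest closed tour through its features to get a path $v$ ending at $X_1'$. The function
$$\phi(x,y)=d(x,v)+\frac2m\bar d((x,y),Z_1')$$
is 3-Lipschitz, and Theorem 2.4 gives
$$\varepsilon(\mathcal A,S)\le\frac{|v|}m+\frac1n\sum_i\phi(Z_i).$$

A closed tour is at least as long as the sum of the nearest-neighbor distances of its points. By exchangeability, an independent feature $X$ satisfies $\mathbb E\,d(X,v)\le T_{m+1}/(m+1)$. Also $\mathbb E|v|\le T_m\le T_{m+1}$. We can therefore fix an auxiliary sample for which
$$\frac{|v|}m+\int\phi\,d\mu\le\frac2m\big(T_{m+1}+\mathbb E\bar d(Z,Z')\big).$$
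The excess risk is at most
$$G(S)=2\sup_{f\in\mathcal F}|R(f)-R_n(f)|+\frac{|v|}m+\frac1n\sum_i\phi(Z_i).$$
This function is $(5/n)$-Lipschitz in each argument, and its mean is at most the first two terms of the claimed bound. Apply Lemma A.3. ∎

## F. Proofs of Section 2.6

*Proof of Theorem 2.14.* Fix $o\in\mathcal X$, put $t=1/m$, and let
$$\Phi(f)=t|f(o)|-\int f\,d(\mu-\nu).$$
This functional is convex, satisfies (1), and has minimum $-W_1(\mu,\nu)$. Replacing $f$ by $f-f(o)$ increases neither $\Phi(f)$ nor $\Phi(f)\pm tf(x)$. So all these minima are attained, by the Arzelà–Ascoli theorem, and $u(o)=l(o)=0$.

Set $\varphi_{\mu,\nu}=(u+l)/2$, which is (2) with $\Phi$ in place of $L_S$. Changing the measures changes $\Phi$ uniformly on $\mathcal F$ by at most $W_1(\mu,\mu')+W_1(\nu,\nu')$. This proves (3).

Apply Lemma D.1 to $\mathcal X$, take a shortest path through the resulting set, and append $o$. The new path has length at most $\tau(m)$. Theorem 2.2 gives $h\in\mathcal F$ whose gap is at most $\tau(m)/m$ and which satisfies $\|\varphi_{\mu,\nu}-h\|_\infty\le\tau(m)/m$. The gap of $\varphi_{\mu,\nu}$ is therefore at most $3\tau(m)/m$.

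Conversely, consider any map satisfying (3). Let $|V|\le m$ and orient the pairs of Lemma D.2 by $\xi$. Let $\mu_\xi$ put mass $p=1/(4m)$ on each positive endpoint, and let $\nu_\xi$ put mass $p$ on each negative endpoint. Both put their remaining mass at $o$.

By (3), the functions $h_\xi=\varphi_{\mu_\xi,\nu_\xi}$ satisfy Lemma D.2 with $\eta_e=2mp\rho_e=\rho_e/2$. For some $\xi$, the gap is at least $pJ_\xi(f_\xi-h_\xi)\ge P(V)/(64m)$. Since $m\ge2$ and the diameter is 1, we have $\sup_VP(V)\ge\tau(m)/2$. This completes the proof. ∎
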